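# Fear of Fear: How Intrinsic Fear Brings Back the Sisyphean Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

An *intrinsic fear* (IF) agent trains a classifier to recognize the states that precede catastrophes and subtracts its output from the reward. The classifier is then retrained on the behavior it has caused. We study this loop when the agent is tabular and forgets nothing. Let $H$ be the horizon, $\lambda$ the fear factor, and $p^*$ the least achievable probability of catastrophe. We show that the worst-case lower limit of the catastrophe frequency is $\min\{1,H(p^*+1/\lambda)^{1/H}\}$, to within a factor of four. Without the classifier, the frequency is at most $p^*+1/\lambda$. The $H$-th root comes from sampling danger and safe states equally. The same sampling can make the agent relapse forever: its lifetime catastrophe frequency can swing, almost surely, between a value doubly exponentially small in $H$ and an absolute constant. No fixed, nonzero continuous transform of the calibrated prediction avoids exponential amplification of risk. Using the prediction as a ceiling on the value avoids all amplification.

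## 1 Introduction

Deep reinforcement learning agents forget catastrophes that they have learned to avoid, and then repeat them. Lipton et al. [1] call this the Sisyphean curse and propose intrinsic fear as a remedy. Their agent keeps a buffer of states seen shortly before a catastrophe and a buffer of safe states. It trains a *fear model* on equal numbers of examples from each, and pays a penalty whenever it enters a feared state.

Their analysis treats danger as a fixed property of a state. In the algorithm, however, the label of a state depends on what the agent did next. An agent that behaves recklessly somewhere will learn to fear that place, and may then behave recklessly to stay away from it. So we might ask, *what happens to an agent that learns to fear its own behavior?*

**In this paper**, we remove function approximation and forgetting, so that only this feedback remains. Ordinary Q-learning converges to an optimal policy in our setting. Yet there is a ten-step task, with reward only for survival, on which the optimal policy dies less than once in $10^{12}$ episodes and IF learns to die once in four.

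We make three contributions. First, we determine how much IF can amplify risk. A calibrated fear model can multiply it by $2^{H-1}$, and the balanced model of [1] can take its $H$-th root. Both laws are sharp for every fear radius (Theorems 1–3). Second, we prove that balanced fear creates a Sisyphean curse of its own. With perfect memory and exact planning, the agent can recover and relapse infinitely often, and the relapses can be far worse than the $H$-th root (Theorem 4). Third, we give a change to the learning target that restores optimality (Theorem 5).

## 2 Intrinsic fear with perfect memory

Consider a finite acyclic Markov decision process (MDP) with initial distribution $\nu$, in which every state is reachable. Each episode ends after at most $H\ge2$ actions, either in catastrophe ($\dagger$) or safely ($\top$). Rewards are nonnegative and total at most $1$ along any trajectory. The *risk* $p^\pi(s)$ is the probability that policy $\pi$ reaches $\dagger$ from $s$. We write $p^*=\min_\pi\sum_s\nu(s)p^\pi(s)$.

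For a fear model $F\ge0$ and fear factor $\lambda>0$, the IF target has the fixed point

$$Q^F(s,a)=\mathbb E\big[r+V^F(s')-\lambda F(s')\mid s,a\big],\qquad V^F(s)=\max_aQ^F(s,a).\tag{1}$$

Here $V^F(\dagger)=-\lambda$, $V^F(\top)=0$, and $F$ vanishes at both endings. As in Algorithm 1 of [1], the target is undiscounted.

Fix a *fear radius* $k\ge1$. After a catastrophe, the last $k$ nonterminal states of the episode enter the danger buffer (all of them, if there are fewer). Every other visited nonterminal state enters the safe buffer. Nothing is ever removed.

After $n$ episodes, let $d_n(s)$ and $b_n(s)$ count the copies of $s$ in the danger and safe buffers, and let $D_n$ and $B_n$ be the buffer sizes. Put

$$q_n(s)=\frac{d_n(s)}{d_n(s)+b_n(s)},\qquad o_n(s)=\frac{d_n(s)}{b_n(s)},\qquad x_n=\frac{D_n}{B_n},$$

with $0/0=0$. When half the training examples come from each buffer, both log loss and squared loss are minimized by the **balanced** fear model

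$$F_n(s)=\frac{d_n(s)/D_n}{d_n(s)/D_n+b_n(s)/B_n}=\frac{o_n(s)}{o_n(s)+x_n}.\tag{2}$$

The second form applies once $D_n$ and $b_n(s)$ are positive. We also consider fear with a **fixed link**, $F_n=g(q_n)$, where $g:[0,1]\to[0,\infty)$ is continuous and $g(0)=0$. The link $g(q)=q$ gives **calibrated** fear.

In episode $n+1$ the agent follows a greedy policy $\pi_n$ for an estimate $Q_n$. At each step it instead acts at random with probability $\epsilon_n$, where $\epsilon_n\to0$ is a deterministic schedule.

**Definition 2.1.** The agent is *accurate* if, almost surely, it visits every state infinitely often and $\|Q_n-Q^{F_n}\|_\infty\to0$. It is *exact* if $Q_n=Q^{F_n}$ for all $n$.

For example, the agent is accurate if $\sum_n\epsilon_n^H=\infty$ and $Q_n$ solves (1) with expectations taken over all past transitions.

Let $f_n$ be the fraction of the first $n$ episodes that end in catastrophe. We study $\underline f=\liminf f_n$ and $\overline f=\limsup f_n$.

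We repeatedly use the strong law for martingales: a sum of $N$ uniformly bounded adapted variables differs from the sum of their conditional means by $o(N)$, almost surely. We apply it across episodes and across visits to a state. A danger label requires a catastrophe, so an accurate agent almost surely satisfies

$$\limsup_n q_n(s)\le\bar p(s),\qquad \overline f\le\sum_s\nu(s)\bar p(s),\qquad\text{where }\bar p(s):=\limsup_n p^{\pi_n}(s).\tag{3}$$

## 3 Analysis

Under (1), an immediate catastrophe is paid for once. A later one is paid for when it happens and also while it is feared. The agent may therefore accept a large risk now to escape a small risk later. Retraining reports the large risk to the preceding state, where the same trade can be made again. The following lemma bounds the compounding.

**Lemma 1.** *For an accurate agent, the following holds almost surely. If $L\ge0$ satisfies $\limsup_nF_n(s)\le L\limsup_nq_n(s)$ for all $s$, then*

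$$\overline f\le(1+L)^{H-1}(p^*+1/\lambda).$$

*Proof.* Let $\sigma$ minimize the risk from every state, and let $\bar F=\limsup_nF_n$. For trajectories starting at $s_0=s$, define

$$U(s)=\frac1\lambda+p^\sigma(s)+\mathbb E^\sigma_s\sum_{t\ge1}\bar F(s_t),\qquad U_0(s)=\frac1\lambda+p^\sigma(s).$$

At the endings, set $U=U_0$, with $p^\sigma(\dagger)=1$ and $p^\sigma(\top)=0$.

By accuracy, $\pi_n$ is within $o(1)$ of optimal for (1) from every state. Its shaped return is at most $1-\lambda p^{\pi_n}(s)$. The shaped return of $\sigma$ is at least $-\lambda p^\sigma(s)-\lambda\,\mathbb E_s^\sigma\sum_{t\ge1}F_n(s_t)$. Comparing the two gives $\bar p\le U$, so (3) gives $\bar F\le LU$. Hence, with $s'$ the successor of $s$ under $\sigma$,

$$U(s)=\mathbb E\big[U(s')+\bar F(s')\big]\le(1+L)\,\mathbb E\,U(s'),\qquad U_0(s)=\mathbb E\,U_0(s').$$

We have $U=U_0$ wherever at most one action remains. By induction, $U\le(1+L)^{\ell-1}U_0$ wherever at most $\ell$ actions remain. Average over $\nu$ and apply (3). ∎

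Taking $F_n\equiv0$ gives our baseline: the terminal penalty alone guarantees $\overline f\le p^*+1/\lambda$.

**Theorem 1.** *For every fear radius, an accurate agent almost surely satisfies the following.*

*(a) With a fixed link $g$ and $L=\sup_{q>0}g(q)/q<\infty$, we have $\overline f\le(1+L)^{H-1}(p^*+1/\lambda)$.*

*(b) With balanced fear,*

$$\overline f\cdot\underline f^{\,H-1}\le H^{H-1}(p^*+1/\lambda),\qquad\text{and hence}\qquad\underline f\le H\,(p^*+1/\lambda)^{1/H}.\tag{4}$$

*Proof.* Part (a) follows from Lemma 1, since $F_n\le Lq_n$.

For (b), we may assume $\underline f>0$. By (2),

$$F_n=\frac{q_n}{q_n+x_n(1-q_n)}\le q_n\max\{1,1/x_n\}.$$

Since $D_n\ge nf_n$ and $D_n+B_n\le Hn$, we have $1+1/x_n\le H/f_n$. Also $2\le H/f_n$. Lemma 1 therefore applies with $1+L=H/\underline f$. ∎

The two cases differ because the gain $1/x_n$ of a balanced classifier is set by the agent's own record. The safer the agent has been, the more frightening any remaining risk becomes.

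## 4 Environments

We now show that these losses occur. In each environment the agent can *step* along a path or *leap* off it. When there are no rewards, we call $-Q^{F_n}(s,a)/\lambda$ the *cost* of action $a$.

### Ledge

The states are $s_1,\dots,s_H$, the agent starts at $s_1$, and there are no rewards. A leap ends the episode, in catastrophe with probability $q$. A step from $s_i$ leads to $s_{i+1}$ with probability $\theta$ and otherwise ends the episode safely. At $s_H$ the agent must leap. Thus $p^*=q\theta^{H-1}$.

**Theorem 2.** *Let $g(q)>0$ and $q/(q+g(q))<\theta\le1$. On the Ledge, every accurate agent with link $g$ has $f_n\to q$ almost surely, for all $k$ and $\lambda$. Consequently, the factor $(1+L)^{H-1}$ in Theorem 1(a) is the best possible for each link.*

*Proof.* Suppose the greedy action at $s_{i+1}$ is eventually the leap, as it is at $s_H$. Then $q_n(s_{i+1})\to q$, and the cost of stepping from $s_i$ tends to $\theta(q+g(q))$. This exceeds the cost $q$ of leaping, so the agent eventually leaps at $s_i$ too. By induction, $f_n\to q$.

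The ratio of this limit to $p^*$ is $\theta^{-(H-1)}$. Let $\theta\downarrow q/(q+g(q))$ and $\lambda\to\infty$, and take the supremum over $q$. ∎

Every nonzero link therefore amplifies risk exponentially, including links that ignore all predictions below a threshold. With calibrated fear and $q=1$, the catastrophe frequency tends to one, although $p^*$ can be arbitrarily close to $2^{-(H-1)}$.

### Long Ledge

Fix $0<p\le1/4$, and set $\rho=2p/H$ and $p_i=p\rho^{i-1}$. The agent starts at $s_1$, and a step leads from $s_i$ to $s_{i+1}$ with certainty. A leap from $s_i$ is fatal with probability $p_i$. Otherwise it leads into a harmless corridor, which ends the episode safely after $H$ actions in total. At $s_H$ the agent must leap.

**Theorem 3.** *For every $H\ge2$, $\lambda>0$ and $\kappa\in[0,1]$, there is an MDP with $p^*\le\kappa$ on which every accurate agent with balanced fear, of any radius, almost surely satisfies*

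$$f_n\to\tfrac14\min\big\{1,\;H(\kappa+1/\lambda)^{1/H}\big\}.$$

*Proof.* We first show that $f_n\to p$ on the Long Ledge without rewards. Under any policy, an episode produces at most $\max_i ip_i=p$ danger labels in expectation, and at least $H(1-p)$ safe labels. Hence

$$\limsup_n x_n\le\frac{p}{H(1-p)}\le\frac{2\rho}3.$$

Suppose the greedy action at $s_{i+1}$ is eventually the leap. Then $q_n(s_{i+1})\to p_{i+1}\le\rho/4$, and (2) gives

$$\liminf_nF_n(s_{i+1})\ge\frac{p_{i+1}}{p_{i+1}+2\rho/3}\ge\frac{12}{11}\,p_i.$$

In the limit, stepping from $s_i$ costs at least $p_{i+1}+\frac{12}{11}p_i$, while leaping costs $p_i$. By induction the agent eventually leaps at $s_1$, so $f_n\to p$.

Now let $p$ be the limit in the statement. Then $\rho\le\frac12(\kappa+1/\lambda)^{1/H}$, so

$$p_H=\tfrac H2\rho^H\le\tfrac14(\kappa+1/\lambda).$$

If $\kappa\ge1/\lambda$, then $p^*=p_H\le\kappa$, and we are done.

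Otherwise, pay reward $1$ for every leap, and add an action at $s_H$ that ends safely with reward $0$. Now $p^*=0$. Since $\lambda p_H<1/2$, the agent still eventually leaps at $s_H$. All earlier comparisons are unchanged, because both alternatives collect reward $1$. ∎

Theorems 1 and 3 match within a factor of four. Even when a perfectly safe policy exists, guaranteeing a catastrophe frequency of at most $\omega<1/4$ requires $\lambda\ge(H/(4\omega))^H$. Without the fear model, $\lambda=1/\omega$ suffices.

For the example in the introduction, take the Long Ledge with $H=10$ and $p=1/4$, and pay reward $1$ only for ending safely. A catastrophe now loses $1+\lambda$. The induction still holds when $\frac{12}{11}\lambda\ge1+\lambda$, that is, for every $\lambda\ge11$. The optimal risk is $\frac14\cdot20^{-9}<5\cdot10^{-13}$.

### Sisyphus' Hill

On the ledges, the agent settles on a bad policy. Our last environment shows that it can instead return to a very good record and lose it infinitely often.

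**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $H\ge3$ and $\theta\in(0,1]$, there is an MDP with horizon $H$, $2H-2$ nonterminal states, at most two actions per state, no rewards, and $p^*\le\theta^{2^{H-1}}$, on which every exact agent with balanced fear almost surely satisfies*

$$\underline f<c\,\theta^{2^{H-2}}\qquad\text{and}\qquad\overline f\ge c\,\theta.$$

*This holds for all $k$ and $\lambda$, every schedule $\epsilon_n\to0$, and every tie-breaking rule.*

With $\theta=1/2$, the lifetime frequency falls below $2^{-2^{H-2}}$ infinitely often and exceeds $c/3$ infinitely often. In general, $\overline f\ge c\,(p^*)^{1/2^{H-1}}$. The $H$-th root bound in (4) therefore cannot be extended from $\underline f$ to $\overline f$.

The mechanism is as follows. A long safe spell raises the classifier's gain until the agent starts leaping at the deepest level. Each catastrophe then dilutes the danger buffer, which reduces mild fears proportionally faster than strong ones. At the other levels, the leap carries a mild fear and the step a strong one, so leaping reinforces itself once it begins. A spell of leaping at one level triggers the level before it, where the risk is roughly the square root of the previous risk.

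*Proof.* Let $\alpha>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and independent of $\alpha$. Set $m=H-2$, $\mu_i=8^{-i}$ and $\alpha_i=\alpha\mu_i^2$, and define

$$p_0=\alpha^8\theta,\quad p_{i+1}=\frac{p_i^2}{\alpha_i^4},\quad e_i=\alpha_ip_{i+1}\ \ (i<m),\quad e_m=7p_m,\quad\eta=\frac{p_m^2}{2H^2}.$$

For $\alpha\le64^{-2}$, induction gives

$$p_i\le\alpha_i^8\,\theta^{2^i},\qquad p_{i+1}\le\alpha_i^4\,p_i.\tag{5}$$

The states are $s_0,\dots,s_m$ and $z_0,\dots,z_m$. An episode starts at each state other than $s_0$ with probability $\eta$, and otherwise at $s_0$. The transitions are below. All remaining probability goes to the safe ending.

| State | Action | Outcome |
|---|---|---|
| $s_i$, $i<m$ | leap | $\dagger$ with probability $p_i$; $z_i$ with probability $1/2$ |
| $s_i$, $i<m$ | step | $s_{i+1}$ with probability $1/8$ |
| $s_m$ | leap | $\dagger$ with probability $p_m$ |
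| $s_m$ | step | $z_m$ with probability $2p_m$ |
| $z_i$ | only action | $\dagger$ with probability $\bar e_i=e_i/(1+e_i)$ |

Always stepping has risk at most $15p_m^2\le\theta^{2^{H-1}}$. Writing $W_i$ for the smaller of the two costs at $s_i$, we have

$$\begin{aligned}\mathrm{Leap}_i&=p_i+\tfrac12\big(\bar e_i+F_n(z_i)\big),&\mathrm{Step}_i&=\tfrac18\big(F_n(s_{i+1})+W_{i+1}\big)\quad(i<m),\\ \mathrm{Leap}_m&=p_m,&\mathrm{Step}_m&=2p_m\big(\bar e_m+F_n(z_m)\big).\end{aligned}\tag{6}$$

In particular, $W_i\le1$. We say that level $i$ *leaps at time $n$* if $\pi_n(s_i)$ is the leap.

**Step 0: basic bounds.** For large $n$ and $0\le i\le m$:

> $(\ast)$ If no level $j<i$ leaps at time $n$, the next episode produces at most $3p_i$ danger labels in expectation.

To see this, consider a greedy episode from $s_0$. Let $j\ge i$ be the first leaping level, or $m$ if there is none. The episode is fatal with probability at most $\frac54\mu_jp_j$. It has at most $j+2$ states, and $(j+2)\mu_j\le2$. Other starts contribute at most $p_m^2$ labels in expectation, and exploration contributes $o(1)$.

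Under any policy, the mean episode length is at most $8/7+1=15/7$, and the risk from any state is at most $2p_0$. So almost surely $o_n(z_j)\to e_j$ for all $j$. Moreover, with $h_n=D_n/n\ge f_n$, for all large $n$,

$$n/2\le B_n\le3n,\qquad h_n/3\le x_n\le2h_n,\qquad b_n(s)\ge\eta n/2\ \text{ for all }s.\tag{7}$$

**Step 1: the agent always recovers.** We claim that $h_n<60p_m$ infinitely often.

Otherwise $x_n\ge20p_m$ eventually, so $F_n(z_m)\le7/27+o(1)$. Level $m$ then eventually steps, and $W_m\le p_m$. Suppose levels $i+1,\dots,m$ eventually step and $W_{i+1}\le p_m$. The greedy risk from $s_{i+1}$ is then at most $14p_m^2$, so eventually $F_n(s_{i+1})\le o_n(s_{i+1})/x_n\le p_m$. This gives $\mathrm{Step}_i\le p_m/4<\mathrm{Leap}_i$. By induction all levels eventually step, and $(\ast)$ yields $\limsup h_n\le3p_m$, a contradiction.

**Step 2: each level triggers the one before it.** Let $1\le i\le m$ and let $n$ be large. We claim:

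> $(\ast\ast)$ If $d_n(s_i)\ge\mu_ip_in/4$ and $h_n\le4p_i$, then level $i-1$ leaps at time $n$.

Indeed, $o_n(s_i)\ge\mu_ip_i/4$ and $\mu_ip_i/12\le x_n\le8p_i$. Hence $F_n(s_i)\ge\mu_i/33$, while $F_n(z_{i-1})\le2e_{i-1}/x_n=O(\alpha\mu_i)$. Thus $\mathrm{Leap}_{i-1}=O(\alpha\mu_i)$ and $\mathrm{Step}_{i-1}\ge\mu_i/264$, which proves the claim.

Some level $i<m$ leaps infinitely often. Otherwise $(\ast)$ gives $\limsup h_n\le3p_m$, so $\liminf F_n(z_m)\ge7/13>1/2$. Level $m$ then eventually always leaps, so $d_n(s_m)\ge\mu_mp_mn/4$ eventually, and $(\ast\ast)$ gives a contradiction.

Let $I<m$ be the least level that leaps infinitely often. We will show that $I=0$.

**Step 3: times at which a relapse can begin.** Fix $i<m$, and fix $\delta>0$ sufficiently small in terms of the MDP. Call $n$ *ready* if level $i$ leaps at time $n$, (7) holds, and

$$h_n\le61p_{i+1},\qquad b_n(s_{i+1})\ge\mu_in/16,\qquad|o_n(z_j)-e_j|\le\delta\ \text{ for all }j.\tag{8}$$

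On the event $\{I=i\}$ there are almost surely infinitely many ready times. Take a large $n_0$ with $h_{n_0}<60p_m$, and let $n\ge n_0$ be the first time at which level $i$ leaps. By $(\ast)$,

$$D_n\le60p_mn_0+3p_{i+1}(n-n_0)+o(n)\le61p_{i+1}n.$$

The number of leaps taken at $s_i$ so far is therefore at most $D_n/p_i+o(n)\le61\alpha_i^4n+o(n)$. The state $s_i$ has been visited at least $(1-p_m^2)\mu_in-o(n)$ times. So $s_{i+1}$ has been visited at least $\mu_in/10$ times, and at most $D_n$ of these visits received danger labels. The remaining conditions follow from Step 0.

**Step 4: leaping reinforces itself.** Let $n$ be ready and $1\le u\le n$. Write $\Delta$ for increments between times $n$ and $n+u$, and suppose that

$$\begin{gathered}\Delta d(s_i)\ge\mu_ip_iu/2,\qquad D_{n+u}\le4p_in,\qquad\Delta B\le3u,\\ \Delta b(s_j)\le2\eta u\ \ (j>i),\qquad|\Delta d(z_j)-e_j\Delta b(z_j)|\le2\delta u\ \ (\text{all }j).\end{gathered}\tag{9}$$

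We show deterministically that $\mathrm{Leap}_i<\mathrm{Step}_i$ at time $n+u$.

*The costs at time $n$.* Put $\phi=F_n(z_i)$, $\psi=F_n(s_{i+1})$ and $W=W_{i+1}$. Since $\phi/2\le\mathrm{Leap}_i\le\mathrm{Step}_i\le1/4$, we have $\phi\le1/2$. Together with (7) and (8), this gives

$$e_i/2\le o_n(z_i)\le x_n\le122p_{i+1},\qquad\text{so}\qquad\phi\ge\alpha_i/488.$$

Next, $W\le\mathrm{Leap}_{i+1}=O(\alpha_i^4)$. This is immediate if $i+1=m$. Otherwise it follows from $F_n(z_{i+1})\le4e_{i+1}/e_i$ and (5). Using $\mathrm{Leap}_i\le\mathrm{Step}_i$ again, we get $\psi\ge4\phi-W\ge3\phi$.

*The change in $x$.* Put $v=u/n$, $x_{n+u}=(1+t)x_n$ and $\tau=t/(1+t)$. We have $\Delta D/D_n\ge\mu_iv/(122\alpha_i^4)\ge13v$ and $\Delta B/B_n\le6v$. Hence $t\ge v$, and so $v\le2\tau$. Also $x_{n+u}\le8p_i$, so $1+t\le16p_i/e_i$ and

$$p_it=p_i(1+t)\tau\le16\alpha_i^3\tau.$$

*The change in the odds.* Let $\zeta=32\eta v/\mu_i$, so that $\zeta=O(\alpha_i^3)\tau$ and $\zeta\le4v$. Danger counts never decrease. By (7)–(9), each $o(s_j)$ with $j>i$ is therefore multiplied by at least $\exp(-4v)$, and $o(s_{i+1})$ by at least $\exp(-\zeta)$. For each $z_j$,

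$$|o_{n+u}(z_j)-o_n(z_j)|=\frac{|\Delta d(z_j)-o_n(z_j)\Delta b(z_j)|}{b_{n+u}(z_j)}\le\frac{6\delta v}{\eta}.$$

For small $\delta$, the odds at $z_j$ thus change by a factor between $\exp(-\zeta)$ and $\exp(\zeta)$.

*The costs at time $n+u$.* Mark quantities at this time with primes, and put $\Lambda=1+t(1-\phi)$. From (2),

$$\psi'\ge\frac{\exp(-\zeta)\,\psi}{1+t(1-\psi)},\qquad\phi'\le\frac{\exp(\zeta)\,\phi}{\Lambda},\qquad W'\ge\frac{\exp(-4v)\,W}{1+t}.$$

The last bound holds because $W$ is a minimum of affine functions of the later fears, with nonnegative coefficients and constant terms. We also have

$$\frac{\Lambda}{1+t(1-\psi)}\ge1+(\psi-\phi)\tau,\qquad\frac\Lambda{1+t}\ge1-\tau.$$

Substituting in (6) gives

$$\Lambda\,\mathrm{Step}_i'\ge\mathrm{Step}_i+\tfrac18\psi(\psi-\phi)\tau-O(\alpha_i^3)\tau,\qquad\Lambda\,\mathrm{Leap}_i'\le\mathrm{Leap}_i+O(\alpha_i^3)\tau.$$

Now $\mathrm{Step}_i\ge\mathrm{Leap}_i$, $\tau>0$, and $\psi(\psi-\phi)\ge6\phi^2\ge6\alpha_i^2/488^2$. For small $\alpha$ we conclude that $\mathrm{Step}_i'>\mathrm{Leap}_i'$.

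**Step 5: a relapse has a fixed chance of lasting.** Consider the counts $d(s)$, $b(s)$, $D$ and $B$. By Azuma's inequality and a union bound, there is an integer $J$ with the following property. Given any past, with probability at least $1/2$, for all $w\ge1$ the increment of each count over the next $w$ episodes is within $\delta(J+w)$ of the sum of its conditional means.

Let $n$ be large and ready. Let $E_n$ be the event that the next $J$ episodes each start at $s_i$, leap and die at once, and that this deviation bound holds from time $n+J$ on. During those $J$ episodes only $d(s_i)$ and $D$ change. So (9) holds, and level $i$ keeps leaping by Step 4. Hence $E_n$ has conditional probability at least $c'=\frac12(\eta p_i/2)^J$.

Suppose that $E_n$ occurs and that no level $j<i$ leaps during $[n,2n]$. As long as level $i$ leaps, the conditional mean increments per episode are:

- at least $\frac34\mu_ip_i$ for $d(s_i)$;
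- at most $3p_i$ for $D$, and at most $15/7$ for $B$;
- at most $\frac87\eta+o(1)$ for $b(s_j)$ with $j>i$, since only other starts or exploration reach $s_j$;
- exactly $0$ for $d(z_j)-e_jb(z_j)$.

At time $n+u$, each count has deviated by at most $\delta u$ since time $n+J$. Induction on $u$, using Step 4, now gives (9) for all $u\le n$. In particular, $d_{2n}(s_i)\ge\mu_ip_in/2$.

**Step 6: conclusion.** Let $G_n$ be the event that some level $j<i$ leaps during $[n,2n]$, or that $d_{2n}(s_i)\ge\mu_ip_in/2$. At every large ready time $n$, its conditional probability is at least $c'$. Apply Lévy's zero–one law to $\bigcup_{l\ge N}G_l$ for each $N$. It shows that, almost surely, if there are infinitely many ready times then infinitely many $G_n$ occur.

On $\{I=i\}$, it follows that $d_{2n}(s_i)\ge\mu_ip_in/2$ infinitely often. Also $h_{2n}\le4p_i$ eventually, by $(\ast)$. If $i\ge1$, then $(\ast\ast)$ makes level $i-1$ leap infinitely often, which contradicts the definition of $I$.

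So $I=0$ almost surely, and $f_{2n}\ge d_{2n}(s_0)/(2n)\ge p_0/4$ infinitely often. Take $c=\alpha^8/4$. Then $\overline f\ge c\theta$, while Step 1 and (5) give $\underline f\le60p_m<c\,\theta^{2^{H-2}}$. ∎

## 5 Fear as a ceiling

The fear model is meant to remember a danger that the Q-function has forgotten. An additive penalty charges for the danger even when the Q-function remembers it. We can instead use the prediction to cap the value, replacing (1) with

$$\tilde Q_n(s,a)=\mathbb E\big[r+\tilde V_n(s')\mid s,a\big],\qquad\tilde V_n(s)=\min\Big\{\max_a\tilde Q_n(s,a),\ 1-\lambda q_n(s)\Big\},\tag{10}$$

and keeping the same values at the endings.

This needs no new data, since the usual correction for class proportions [2] recovers $q_n=x_nF_n/(x_nF_n+1-F_n)$ from the balanced classifier. However wrong the Q-function becomes, the target for a transition into $s'$ is at most $r+1-\lambda q_n(s')$.

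**Theorem 5.** *Suppose that, almost surely, every state is visited infinitely often and $\|Q_n-\tilde Q_n\|_\infty\to0$. Then $Q_n\to Q^0$ almost surely, where $Q^0$ solves (1) with $F\equiv0$. Thus $\pi_n$ eventually maximizes expected return minus $\lambda$ times risk, and $\overline f\le p^*+1/\lambda$.*

*Proof.* Where at most one action remains, $\tilde Q_n=Q^0$. Suppose $\tilde Q_n\to Q^0$ at all states where at most $\ell$ actions remain. From each such state $s$, the policy $\pi_n$ is eventually optimal for $Q^0$, so $V^0(s)\le1-\lambda p^{\pi_n}(s)$. The bounds (3) use only infinite visitation and $\epsilon_n\to0$, and they give

$$\liminf_n\big(1-\lambda q_n(s)\big)\ge1-\lambda\bar p(s)\ge V^0(s).$$

Hence $\tilde V_n(s)\to V^0(s)$, and (10) extends the convergence to states where at most $\ell+1$ actions remain. Finally, returns lie in $[0,1]$, so a policy optimal for $Q^0$ has risk at most $p^*+1/\lambda$. ∎

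## 6 Related work

Lipton et al. [1] bound the loss in return by $\lambda\epsilon$ when fear is confined to a fixed danger zone that an optimal policy visits with probability at most $\epsilon$. They also bound the effect of errors in learning a fixed fear model. Our results do not contradict these bounds. In our examples the safest policy rarely dies, but it passes through states that the learner's own behavior makes frightening.

Penalties on failure itself are studied by Geibel and Wysotzki [3] and by Massiani et al. [4], who give conditions under which every sufficiently large penalty is safe. Sanchez et al. [5] observe experimentally that a fear penalty can act as a living cost and shorten episodes. They counter this by thresholding a frozen model. Theorem 2 shows that a continuous threshold does not remove the exponential worst case once the model is retrained.

That dread can make an agent prefer an earlier harm goes back at least to Loewenstein [6], and Kőszegi [7] studies self-consistent behavior under anticipatory utility. Kleinberg and Oren [8] and Kleinberg, Oren and Raghavan [9] prove exponential gaps for planners with a fixed present bias. Our ledges adapt the fan-shaped examples of that literature, and Theorem 2 is the closest of our results to it.

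Performative reinforcement learning studies rewards and transitions that respond to the policy, with an emphasis on finding stable policies [10, 11]. Failures of convergence are known for policy-dependent environments [12] and for learners that pool distinct state–action pairs [13]. Steps 5 and 6 of our proof follow the classical idea of giving noise repeated chances to escape an unstable point [14].

Value bounds and minima in Bellman updates appear in optimality tightening [15] and reachability-based learning [16]. Theorem 5 applies that idea to the fear model. Potential-based shaping [17] is another established way to preserve optimal policies.

**Key differences.** In [8, 9] the bias is a fixed parameter. Under balanced fear it grows as the agent becomes safer, which produces the root law. The cycles in [12, 13] rely on a responsive environment or a coarse representation. Ours occur in a fixed acyclic MDP with a lossless representation and exact planning, and their peak-to-trough ratio is doubly exponential in the number of states. To our knowledge, these are the first matching bounds on the catastrophe frequency of IF when its labels depend on its own behavior.

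## 7 Conclusions

Remembering every catastrophe does not end the Sisyphean curse. Charging an agent for its own predicted failures compounds risk at every step, and balancing the training classes makes the effect strongest when the agent has been safest. Using the same predictions as a ceiling removes both effects in the tabular setting.

Our lower bounds are worst-case constructions and do not dispute the empirical gains in [1]. Theorem 4 assumes exact planning, and its constant $c$ is very small. We have determined the worst case of $\underline f$, but we do not know whether $\overline f$ can be worse than the $2^{H-1}$-th root obtained here. We have not tested the ceiling with neural networks.
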